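\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title[Distance to the martingale couplings]{An exact formula for the distance to the martingale couplings on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the nested Wasserstein distance from an arbitrary coupling of two measures in convex order on the real line to the set of martingale couplings with the same marginals. Cut the line into intervals, add up the barycentre defects of the coupling clipped to each interval, and subtract the gap between the potential functions of the marginals at each cut. The distance is the supremum of this quantity. The same formula gives the exact cost of removing only part of the defect. As a consequence we obtain an explicit necessary and sufficient condition for the distance to equal the defect, which answers a question of Wiesel.
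\end{abstract}
\maketitle

\section{Introduction: Martingale rearrangement and the nested Wasserstein distance}

Martingale optimal transport, introduced in \cite{BHP} to obtain model-independent price bounds, minimises the integral of a cost function over the set
\[
\M(\mu,\nu)=\left\{\pi\in\Pi(\mu,\nu)\ :\ \int z\,\pi_x(dz)=x\quad\mu\text{-a.s.}\right\}.
\]
Here $\mu,\nu$ are probability measures on $\R$ with finite first moments, $\Pi(\mu,\nu)$ is the set of their couplings and $(\pi_x)_{x\in\R}$ is a disintegration of $\pi$ with respect to $\mu$. This set is non-empty precisely when $\mu$ and $\nu$ are in convex order \cite{Str}. Discretisation and perturbation of the marginals produce couplings which satisfy the constraint only approximately, see \cite{GO}. The error is measured by the \emph{barycentre defect}
\[
\epsilon_\pi=\int\left|\int z\,\pi_x(dz)-x\right|\mu(dx).
\]

Wiesel \cite{W} studied how far such a coupling has to be moved in order to become a martingale coupling with the same marginals. He worked with the nested Wasserstein distance (see \cite{PP}), which for $\pi,\tilde\pi\in\Pi(\mu,\nu)$ reads
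\[
W_1^{nd}(\pi,\tilde\pi)=\inf_{\gamma\in\Pi(\mu,\mu)}\int\Big(|x-x'|+W_1(\pi_x,\tilde\pi_{x'})\Big)\,\gamma(dx,dx').
\]
He proved that
\begin{equation}\label{eq:wiesel}
\epsilon_\pi\le\inf_{\tilde\pi\in\M(\mu,\nu)}W_1^{nd}(\pi,\tilde\pi)\le K(\delta,\nu)\,\epsilon_\pi+\delta\qquad\text{for all }\delta>0,
\end{equation}
and deduced that the martingale optimal transport problem is continuous in its marginals. The lower bound is attained under his \emph{barycentre dispersion assumption}, and also by finitely supported antitone couplings. Finding a necessary condition is left open in \cite[after Remark 2.7]{W}.

In this paper we ask for the exact value of the infimum in \eqref{eq:wiesel}. For a closed interval $I$ let $\pi^I$ be the coupling obtained from $\pi$ by moving both coordinates to their nearest points in $I$. Let $u_\mu(y)=\int|x-y|\,\mu(dx)$ be the potential function of $\mu$. We show that for every $\pi\in\Pi(\mu,\nu)$
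\begin{equation}\label{eq:main}
\min_{\tilde\pi\in\M(\mu,\nu)}W_1^{nd}(\pi,\tilde\pi)
=\sup\left(\sum_{k=1}^{m}\epsilon_{\pi^{[y_{k-1},y_k]}}-\sum_{k=1}^{m-1}(u_\nu-u_\mu)(y_k)\right),
\end{equation}
where the supremum runs over all $m\ge1$ and all $-\infty=y_0<y_1<\dots<y_m=\infty$. The case $m=1$ is the lower bound in \eqref{eq:wiesel}. The best value for $m$ intervals turns out to be concave in $m$. Hence the lower bound is attained if and only if no single cut improves on it, and this is an explicit inequality in one real parameter.

The work closest to ours, apart from \cite{W}, is that of Jourdain and Margheriti \cite{JM2}. Building on \cite{JM1}, they construct a minimiser directly under the barycentre dispersion assumption. When the marginals of $\tilde\pi$ are left free, the projection distance has a closed form in terms of the barycentres alone \cite{BWZZ}. Continuity of martingale optimal transport on the line was proved independently in \cite{BP} and strengthened to the nested topology in \cite{BJMP}. It fails in higher dimensions \cite{BJ}, although it holds there with rates under density bounds \cite{MW}. To our knowledge, neither a formula for the distance with prescribed marginals nor a characterisation of equality in \eqref{eq:wiesel} has appeared before.

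Our proof is not algorithmic and needs no discretisation. We dualise the martingale constraint by the minimax theorem, as in \cite{BHP,GO}. The remaining transport problem can be solved one level set at a time, and averaging over shifts of the multiplier then produces the intervals. Decomposition into level sets is a familiar device for objectives of $L^1$ type, see e.g.\ \cite{Hoch}. Formula \eqref{eq:main} also resembles the min-max theorems for submodular flows \cite{EG}, which we do not use.

Section \ref{sec:main} contains the statements of our results, and Section \ref{sec:generic} two computations with clipped couplings. We prove the formula in Section \ref{sec:proof} and derive its consequences in Section \ref{sec:rest}.

\section{Main results}\label{sec:main}

\subsection{Notation}
Throughout, $\mu\preceq_c\nu$ are probability measures on $\R$ with finite first moments and in convex order. We fix $\pi\in\Pi(\mu,\nu)$ and random variables $(X,Y)$ with law $\pi$, and we write $b(x)=\int z\,\pi_x(dz)$. Recall that two measures with the same mean are in convex order if and only if their potential functions are ordered. We set
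\[
D=u_\nu-u_\mu\ge0,\qquad D(\pm\infty)=0.
\]

An \emph{interval} is a non-empty closed set $I=[l,r]\cap\R$ with $-\infty\le l\le r\le\infty$. We abbreviate it to $[l,r]$. Let $p_I(z)=(z\vee l)\wedge r$, let $\pi^I$ be the law of $(p_I(X),p_I(Y))$, and put
\[
F_\pi(I)=\epsilon_{\pi^I}-\tfrac12D(l)-\tfrac12D(r).
\]
A \emph{subdivision} is a family $\I=\{[y_{k-1},y_k]:k=1,\dots,m\}$ with $-\infty=y_0<y_1<\dots<y_m=\infty$. Its \emph{cuts} are $y_1,\dots,y_{m-1}$. The bracket in \eqref{eq:main} equals $\sum_{I\in\I}F_\pi(I)$. For integers $m\ge1$ we define
\[
V_m=\sup_{|\I|\le m}\ \sum_{I\in\I}F_\pi(I),
\]
and we extend this to $V_K$ for real $K\ge1$ by linear interpolation. Note that $V_1=\epsilon_\pi$. Finally, for $\eta\ge0$ let
\[
d_\eta(\pi)=\inf\left\{W_1^{nd}(\pi,\tilde\pi)\ :\ \tilde\pi\in\Pi(\mu,\nu),\ \epsilon_{\tilde\pi}\le\eta\right\}.
\]
Thus $d_0(\pi)$ is the distance from $\pi$ to $\M(\mu,\nu)$. For $\eta>0$ we project on to the relaxed martingale couplings of \cite{GO}.

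\subsection{Projection on to $\M(\mu,\nu)$: a family of lower bounds}
Every subdivision gives a lower bound. For $\I=\{\R\}$ the next lemma reduces to \cite[Lemmas 2.1 and 3.6]{W}.

\begin{lemma}\label{lem:lower}
For every $\tilde\pi\in\Pi(\mu,\nu)$ and every subdivision $\I$,
\[
\sum_{I\in\I}F_\pi(I)\le W_1^{nd}(\pi,\tilde\pi)+\sum_{I\in\I}F_{\tilde\pi}(I)\le W_1^{nd}(\pi,\tilde\pi)+|\I|\,\epsilon_{\tilde\pi}.
\]
\end{lemma}

\subsection{Projection on to $\M(\mu,\nu)$: the exact value}
Our main result is that these bounds are exhaustive. The case $\eta=0$ is \eqref{eq:main}.

\begin{theorem}\label{thm:main}
For all $0\le\eta\le\epsilon_\pi$,
\begin{equation}\label{eq:eta}
d_\eta(\pi)=\sup_{\I}\ \sum_{I\in\I}\big(F_\pi(I)-\eta\big).
\end{equation}
The infimum defining $d_\eta(\pi)$ is attained by a coupling $\tilde\pi$ with
\[
W_1^{nd}(\pi,\tilde\pi)=\int W_1(\pi_x,\tilde\pi_x)\,\mu(dx).
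\]
\end{theorem}

So nothing is gained by moving the first coordinate. The number of intervals has a meaning of its own: it is the price charged for each unit of defect that is left over.

\begin{theorem}\label{thm:pen}
For every real $K\ge1$,
\[
\min_{\tilde\pi\in\Pi(\mu,\nu)}\Big(W_1^{nd}(\pi,\tilde\pi)+K\epsilon_{\tilde\pi}\Big)=V_K.
\]
In particular $K\mapsto V_K$ is concave. The values $V_m$, and the supremum in \eqref{eq:eta}, do not change if all cuts are required to lie in $\supp\nu$.
\end{theorem}

For finitely supported marginals, $d_0(\pi)$ is therefore the length of a longest path in an acyclic graph on the atoms of $\nu$, with edge weights $F_\pi([l,r])$.

\begin{example}\label{ex:walk}
As in \cite[Example 2.10]{W}, let $\mu=\nu$ be uniform on $\{1,\dots,n\}$, $n\ge2$. Let $\pi$ be one step of the simple random walk, which stays put when it tries to leave this set. Then $\epsilon_\pi=1/n$ and $D=0$. For each subdivision with cuts in $\{2,\dots,n-1\}$, every interval has $F_\pi(I)=1/n$. Cuts at $1$ and $n$ contribute nothing. Hence $V_m=\min(m,n-1)/n$ and $d_\eta(\pi)=(n-1)(1/n-\eta)$.
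\end{example}

The integer slope in this example is no accident. Whenever $\delta$ can be dropped from \eqref{eq:wiesel}, the best constant is an integer.

\begin{corollary}\label{cor:integer}
Let $K\ge1$ and suppose that $d_0(\pi)\le K\epsilon_\pi$ for all $\pi\in\Pi(\mu,\nu)$. Then for all such $\pi$
\[
d_0(\pi)=V_{\lfloor K\rfloor}\le\lfloor K\rfloor\,\epsilon_\pi.
\]
If $\supp\nu$ consists of $n\ge2$ points, the hypothesis holds with $K=n-1$.
\end{corollary}

An optimal subdivision also tells us how the mass is moved. We call $(X,Y,Z)$ a \emph{triple} if $(X,Y)\sim\pi$ and $Z\sim\nu$.

\begin{proposition}\label{prop:structure}
Suppose that the intervals $I_k=[y_{k-1},y_k]$, $k=1,\dots,m$, attain the supremum in \eqref{eq:main}. Set $y_{-1}=-\infty$ and $y_{m+1}=\infty$, and let $\kappa=\kappa(X)$ be the number of indices $k$ with $X>\E[p_{I_k}(Y)|X]$. A triple with $\E[Z|X]=X$ satisfies $\E|Y-Z|=d_0(\pi)$ if and only if, almost surely,
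\[
Z\in[y_{\kappa-1},y_{\kappa+1}]\quad\text{and}\quad Z\text{ lies between }Y\text{ and }y_\kappa.
\]
\end{proposition}

Each conditional law is thus contracted towards one point $y_\kappa$, far enough to fit into the adjacent intervals. The exchange tuples of \cite[Section 5]{W} contract conditional laws along a chain in a similar way.

\subsection{When does the distance equal the defect?}
We now answer the question from \cite{W}. For $y\in\R$ define
\[
G_\pi(y)=\int\Big(|x-y|+|b(x)-x|-u_{\pi_x}(y)\Big)^+\mu(dx).
\]

\begin{theorem}\label{thm:equal}
The following are equivalent:
\begin{enumerate}[(i)]
\item $d_0(\pi)=\epsilon_\pi$;
\item $G_\pi(y)\le\epsilon_\pi$ for all $y\in\R$;
\item $G_\pi(y)\le\epsilon_\pi$ for all $y\in\supp\nu$.
\end{enumerate}
More generally, $d_0(\pi)=V_m$ if and only if $V_{m+1}=V_m$.
\end{theorem}

We give three applications, which concern the barycentres, the support and the marginals of $\pi$ in turn. The barycentre dispersion assumption of \cite{W} requires
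\[
\int_{[y,\infty)}(b(x)-x)\,\mu(dx)\ge0\qquad\text{for all }y.
\]
It implies $\E(X-y)^+\le\E[(b(X)-y)\1_{X\ge y}]\le\E(b(X)-y)^+$, and hence $\mu\preceq_cb_*\mu$. This weaker condition is the right one.

\begin{corollary}\label{cor:bary}
If $\mu\preceq_cb_*\mu$, then $d_0(\pi)=\epsilon_\pi$. Conversely, let $\mu$ be atomless and let $b\in L^1(\mu)$ satisfy $\int b\,d\mu=\int x\,d\mu$ but not $\mu\preceq_cb_*\mu$. Then there are $\nu\succeq_c\mu$ and $\pi\in\Pi(\mu,\nu)$ with barycentres $b$ such that $d_0(\pi)>\epsilon_\pi$.
\end{corollary}

\begin{corollary}\label{cor:support}
Suppose that $\pi$ is concentrated on a Borel set $\Gamma$ whose sections do not interlace: for all $x\ne x'$, either $\sup\Gamma_x\le\inf\Gamma_{x'}$ or $\sup\Gamma_{x'}\le\inf\Gamma_x$. Then $d_0(\pi)=\epsilon_\pi$.
\end{corollary}

This covers the comonotone coupling, the antitone coupling of arbitrary marginals, and every coupling induced by a map.

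\begin{corollary}\label{cor:marg}
Let $J_\mu$ be the interior of the convex hull of $\supp\mu$. If $\nu(J_\mu)=0$, then $d_0(\pi)=\epsilon_\pi$ for every $\pi\in\Pi(\mu,\nu)$. If $\mu$ is atomless, the converse holds as well.
\end{corollary}

The criterion is easy to evaluate in cases where none of these sufficient conditions applies.

\begin{example}
Let $\mu$ be uniform on $[-a,a]$ with $0<a\le1$, let $\nu$ be uniform on $[-1,1]$ and let $\pi=\mu\times\nu$. Then $\epsilon_\pi=a/2$. For $|y|\le1$, Lemmas \ref{lem:F}(ii) and \ref{lem:onecut} below give
\[
2a\,G_\pi(y)=\Big(\big(a-\tfrac14(1+y)^2\big)^+\Big)^2+\Big(\big(a-\tfrac14(1-y)^2\big)^+\Big)^2.
\]
This is at most $a^2$ when one of the two terms vanishes. Where both are positive it is a convex function of $y^2$, so only $y=0$ has to be checked. Therefore $d_0(\pi)=\epsilon_\pi$ if and only if $a\le(2+\sqrt2)/4$.
\end{example}

\subsection{An independent proof of the upper bound in \eqref{eq:wiesel}}
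Estimating the terms in \eqref{eq:main} one by one recovers \cite[Theorem 2.8]{W}, including its uniformity over uniformly integrable families of measures $\nu$.

\begin{corollary}\label{cor:wiesel}
For all $R,\delta>0$,
\[
d_0(\pi)\le\Big(2+\frac{2R}{\delta}\Big)\epsilon_\pi+6\delta+2\int(|z|-R)^+\,\nu(dz).
\]
\end{corollary}

\section{Generic results on clipped couplings}\label{sec:generic}

We will often use that for every subdivision $\I$ and all $z,z'\in\R$
\begin{equation}\label{eq:add}
\sum_{I\in\I}|p_I(z)-p_I(z')|=|z-z'|.
\end{equation}

\begin{lemma}\label{lem:F}
Let $I=[l,r]$ and $b_I=\E[p_I(Y)|X]$.
\begin{enumerate}[(i)]
\item $\epsilon_{\pi^I}=\E|p_I(X)-b_I|$.
\item $F_\pi(I)=\E|X-b_I|-\E|Y-p_I(Y)|$. In particular $F_\pi(I)\le\epsilon_\pi$.
\item If the event $S$ is conditionally independent of $Y$ given $X$, then
\[
\E[\1_S(X-Y)]-\E[\1_S(l-Y)^+]-\E[\1_{S^c}(Y-r)^+]\le\tfrac12F_\pi(I),
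\]
with equality for $S=\{X>b_I\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the tower property, $\epsilon_{\pi^I}=\E\big|\E[p_I(X)-b_I\,|\,p_I(X)]\big|$. As $b_I\in I$, the difference $p_I(X)-b_I$ has constant sign on each of the events $\{X\le l\}$ and $\{X\ge r\}$. On $\{l<X<r\}$ it is a function of $p_I(X)$. So the inner conditioning does not change its $L^1$ norm.

(ii) Again because $b_I\in I$, we have $|X-b_I|=|X-p_I(X)|+|p_I(X)-b_I|$. Since $|z-p_I(z)|=(l-z)^++(z-r)^+$ and $\E X=\E Y$,
\[
\E|Y-p_I(Y)|-\E|X-p_I(X)|=\tfrac12D(l)+\tfrac12D(r).
\]
This gives the identity. The bound follows from $|X-b_I|\le|X-b(X)|+\E[\,|Y-p_I(Y)|\,|X]$.

(iii) We have $p_I(Y)=Y+(l-Y)^+-(Y-r)^+$. The left-hand side therefore equals
\[
\E[\1_S(X-p_I(Y))]-\E(Y-r)^+=\E[\1_S(X-b_I)]-\E(Y-r)^+,
\]
which is largest for $S=\{X>b_I\}$. To identify the largest value, use (ii) together with
\[
2\E(X-b_I)^+=\E|X-b_I|+\E(Y-r)^+-\E(l-Y)^+.\qedhere
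\]
\end{proof}

\begin{lemma}\label{lem:onecut}
Fix $y\in\R$ and set
\[
A(x)=\int(z-y)^+\pi_x(dz)-(x-y)^+,\qquad B(x)=\int(y-z)^+\pi_x(dz)-(y-x)^+.
\]
Then $\int A\,d\mu=\int B\,d\mu=D(y)/2$ and
\[
F_\pi([-\infty,y])+F_\pi([y,\infty])=G_\pi(y)=\epsilon_\pi+2\int(A\wedge B)^+\,d\mu-D(y).
\]
\end{lemma}

\begin{proof}
We have $A-B=b(x)-x$ and $A+B=u_{\pi_x}(y)-|x-y|$, which gives the first claim. By Lemma \ref{lem:F}(i), the sum of the two values of $F_\pi$ is $\int(|A|+|B|)\,d\mu-D(y)$. For each $x$ at least one of $A(x),B(x)$ is non-negative. Hence
\[
|A|+|B|=(A+B)+\big(|A-B|-(A+B)\big)^+=|A-B|+2(A\wedge B)^+.
\]
Integrating yields both identities.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $\gamma\in\Pi(\mu,\mu)$. By Lemma \ref{lem:F}(i) and the triangle inequality,
\[
F_\pi(I)-F_{\tilde\pi}(I)\le\int\left(|p_I(x)-p_I(x')|+\left|\int p_I\,d\pi_x-\int p_I\,d\tilde\pi_{x'}\right|\right)\gamma(dx,dx').
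\]
Sum over $I\in\I$. Applying \eqref{eq:add} to $(x,x')$, and under an optimal coupling of $\pi_x$ and $\tilde\pi_{x'}$, bounds the resulting integrand by $|x-x'|+W_1(\pi_x,\tilde\pi_{x'})$. Taking the infimum over $\gamma$ proves the first inequality. The second is Lemma \ref{lem:F}(ii) applied to $\tilde\pi$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:pen}}\label{sec:proof}

Let $V_K^\circ\le V_K$ be defined like $V_K$, but with all cuts in $\supp\nu$. Given a multiplier $h$ with $|h|\le K$ for the martingale constraint, we aim to construct triples for which $\E[|Y-Z|+h(X)(X-Z)]$ is asymptotically at most $V_K^\circ$.

\subsection{Rearranging against a diffuse multiplier}
In this subsection and the next we fix $K\ge1$ and a random variable $H$ with the following properties:
\begin{equation}\label{eq:H}
\begin{gathered}
\text{the law of $H$ is atomless and has support $[-K,K]$,}\\
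\text{$H$ and $Y$ are conditionally independent given $X$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:sort}
There are a random variable $Z\sim\nu$ and a non-decreasing function $T:\R\to[-\infty,\infty]$ such that
\begin{enumerate}[(i)]
\item $T(t)=-\infty$ for $t<1-K$, $T(t)\in\supp\nu$ for $|t|<K-1$, and $T(t)=\infty$ for $t\ge K-1$;
\item $\E[H(Z-Y)-|Z-Y|]$ is equal to
\[
\int_{-K}^K\E\Big[\1_{H>s}\,(T(s-1)-Y)^++\1_{H\le s}\,(Y-T(s+1))^+\Big]\,ds.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The idea is as follows. Across each level $y$ we move upwards the mass with a large value of $H$, and downwards an equal amount of mass with a small value of $H$. The two thresholds differ by $2$, which is the cost of such an exchange.

For $t\in[1-K,K-1]$ and $y\in\R$ set
\[
g(t,y)=\P(H>t+1,\ Y\le y)-\P(H<t-1,\ Y>y).
\]
This function is continuous and non-increasing in $t$, non-decreasing in $y$, and satisfies $g(1-K,y)\ge0\ge g(K-1,y)$. Hence
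\[
\Psi(y)=\min\{t\in[1-K,K-1]:g(t,y)\le0\}
\]
is well defined and non-decreasing, and $g(\Psi(y),y)=0$.

Define $T(t)=\sup\{y:\Psi(y)\le t\}$ with $\sup\emptyset=-\infty$. The infinite values in (i) are clear. Let $|t|<K-1$. Then $\Psi(y)\le t$ if and only if $g(t,y)\le0$. Moreover
\[
\lim_{y\to-\infty}g(t,y)=-\P(H<t-1)<0<\P(H>t+1)=\lim_{y\to\infty}g(t,y),
\]
so $T(t)$ is finite. It belongs to $\supp\nu$ because $g(t,\cdot)$ is locally constant outside $\supp\nu$. This proves (i).

Next consider the events
\[
S_y=\{H>\Psi(y)+1\}\cup\{H\ge\Psi(y)-1,\ Y>y\}.
\]
They decrease in $y$, since $\Psi$ is non-decreasing. We have
\begin{equation}\label{eq:sets}
\begin{aligned}
S_y\setminus\{Y>y\}&=\{H>\Psi(y)+1,\ Y\le y\},\\
\{Y>y\}\setminus S_y&=\{H<\Psi(y)-1,\ Y>y\}.
\end{aligned}
\end{equation}
These two events have the same probability, so $\P(S_y)=\P(Y>y)$. Let $Z$ be the supremum of the rational numbers $q$ for which $S_q$ occurs. The event $\{Z>y\}$ is the union of the $S_q$ with $q>y$. It is contained in $S_y$ and has probability $\P(Y>y)$. Thus $Z\sim\nu$, and for each $y$ we have $\{Z>y\}=S_y$ almost surely.

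Write $Z-Y=\int(\1_{Z>y}-\1_{Y>y})\,dy$ and $|Z-Y|=\int|\1_{Z>y}-\1_{Y>y}|\,dy$. By Fubini's theorem and \eqref{eq:sets}, $\E[H(Z-Y)-|Z-Y|]$ equals
\[
\int\E\Big[(H-1)\1_{H>\Psi(y)+1,\,Y\le y}-(H+1)\1_{H<\Psi(y)-1,\,Y>y}\Big]\,dy.
\]
Subtracting $\Psi(y)g(\Psi(y),y)=0$ from the integrand turns this into
\[
\int\E\Big[(H-1-\Psi(y))^+\1_{Y\le y}+(\Psi(y)-1-H)^+\1_{Y>y}\Big]\,dy.
\]
Finally insert
\begin{align*}
(H-1-\Psi(y))^+&=\int_{-K}^K\1_{H>s}\,\1_{\Psi(y)\le s-1}\,ds,\\
(\Psi(y)-1-H)^+&=\int_{-K}^K\1_{H\le s}\,\1_{\Psi(y)>s+1}\,ds,
\end{align*}
and integrate in $y$ first. All terms are non-negative, and we obtain (ii).
\end{proof}

\subsection{From the multiplier to a subdivision}

\begin{lemma}\label{lem:shift}
The random variable $Z$ of Lemma \ref{lem:sort} satisfies
\[
\E\big[|Y-Z|+H(X-Z)\big]\le V_K^\circ.
\]
\end{lemma}

\begin{proof}
As $\E X=\E Y$, we have $\E[H(X-Y)]=\int_{-K}^K\E[\1_{H>s}(X-Y)]\,ds$. Subtracting the identity in Lemma \ref{lem:sort}(ii) gives
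\[
\E\big[|Y-Z|+H(X-Z)\big]=\int_{-K}^K\varphi(s)\,ds,
\]
where
\[
\varphi(s)=\E[\1_{H>s}(X-Y)]-\E[\1_{H>s}(T(s-1)-Y)^+]-\E[\1_{H\le s}(Y-T(s+1))^+].
\]

Fix $\theta\in(0,2)$. Let $s_k=-K+\theta+2(k-1)$, $k=1,\dots,N(\theta)$, be the points of this progression which are smaller than $K$. Thus $N(\theta)=\lceil K-\theta/2\rceil\ge1$. Set
\[
I_k=[T(s_k-1),T(s_k+1)].
\]
By Lemma \ref{lem:sort}(i), the first of these intervals starts at $-\infty$ and the last ends at $\infty$. Consecutive intervals share an endpoint, which lies in $\supp\nu$. An interval consisting of a single point $y$ has $F_\pi=-D(y)\le0$, and discarding all such intervals leaves a subdivision. Lemma \ref{lem:F}(iii) with $S=\{H>s_k\}$ now shows that
\[
\sum_{k=1}^{N(\theta)}\varphi(s_k)\le\frac12\sum_{k=1}^{N(\theta)}F_\pi(I_k)\le\frac12V^\circ_{N(\theta)}.
\]
We have $N(\theta)=\lfloor K\rfloor+1$ if $\theta/2<K-\lfloor K\rfloor$, and $N(\theta)=\lfloor K\rfloor$ otherwise. Integrating over $\theta$ therefore gives
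\[
\int_{-K}^K\varphi(s)\,ds\le\frac12\int_0^2V^\circ_{N(\theta)}\,d\theta=V_K^\circ.\qedhere
\]
\end{proof}

\subsection{Conclusion by the minimax theorem}
Let $\mathcal{Q}$ be the set of laws of triples $(X,Y,Z)$. It is convex and weakly compact. For $q\in\mathcal{Q}$ and $h\in C_b(\R)$ put
\[
L(q,h)=\E_q\big[|Y-Z|+h(X)(X-Z)\big].
\]
This is affine in each variable and continuous in $h$ for the supremum norm. It is continuous in $q$ because the marginals are fixed and integrable. Writing $\tilde\pi\in\Pi(\mu,\nu)$ for the law of $(X,Z)$ under $q$, we have
\begin{gather}
\sup_{\|h\|_\infty\le K}L(q,h)=\E_q|Y-Z|+K\epsilon_{\tilde\pi},\label{eq:sup}\\
W_1^{nd}(\pi,\tilde\pi)\le\int W_1(\pi_x,\tilde\pi_x)\,\mu(dx)\le\E_q|Y-Z|.\label{eq:chain}
\end{gather}

\begin{lemma}\label{lem:h}
If $K\ge1$ and $\|h\|_\infty\le K$, then $\min_{q\in\mathcal{Q}}L(q,h)\le V_K^\circ$.
\end{lemma}

\begin{proof}
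Let $0<\delta<1$. Take a uniform variable $U$ on $[-K,K]$ and an event $\Lambda$ of probability $\delta$, independent of each other and of $(X,Y)$. Set $H=U$ on $\Lambda$ and $H=(1-\delta)h(X)+\delta U$ on $\Lambda^c$. Then \eqref{eq:H} holds. With $Z$ from Lemma \ref{lem:shift},
\[
\min_qL(q,h)\le V_K^\circ+2K\,\E\big[(\delta+\1_\Lambda)(|X|+|Z|)\big].
\]
The last term tends to zero as $\delta\to0$, because $X$ and $Z$ have the fixed integrable laws $\mu$ and $\nu$.
\end{proof}

We use the minimax theorem in the following form \cite{Sion}. If a continuous function on the product of a compact convex set and a convex set is convex in the first variable and concave in the second, then $\min\sup=\sup\min$.

\begin{proof}[Proof of Theorem \ref{thm:pen}]
Apply the minimax theorem to $L$ on $\mathcal{Q}\times\{\|h\|_\infty\le K\}$. By Lemma \ref{lem:h}, \eqref{eq:sup} and \eqref{eq:chain}, there is $\tilde\pi\in\Pi(\mu,\nu)$ with
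\[
W_1^{nd}(\pi,\tilde\pi)+K\epsilon_{\tilde\pi}\le V_K^\circ\le V_K.
\]
Let $\Phi(K)$ be the infimum of the left-hand side over $\Pi(\mu,\nu)$. Lemma \ref{lem:lower} gives $\Phi(m)\ge V_m$ for integers $m$. As an infimum of affine functions $\Phi$ is concave, so $\Phi(K)\ge V_K$ for all $K\ge1$. Hence $\Phi(K)=V_K=V_K^\circ$, and the infimum is attained.

Lastly, the supremum in \eqref{eq:eta} equals $\sup_m(V_m-m\eta)$, and its restricted version equals $\sup_m(V_m^\circ-m\eta)$. These two quantities therefore agree as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $v=\sup_m(V_m-m\eta)$ be the right-hand side of \eqref{eq:eta}. Lemma \ref{lem:lower} shows that $v\le d_\eta(\pi)$.

Let $h\in C_b(\R)$ and $K=\|h\|_\infty$. If $K\ge1$, then Lemma \ref{lem:h} and linear interpolation give
\[
\min_qL(q,h)-\eta K\le V_K-\eta K\le v.
\]
If $K<1$, the choice $Z=Y$ bounds the same quantity by $K(\epsilon_\pi-\eta)\le V_1-\eta\le v$.

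Now apply the minimax theorem to $L(q,h)-\eta\|h\|_\infty$ on $\mathcal{Q}\times C_b(\R)$. By \eqref{eq:sup}, the supremum over $h$ equals $\E_q|Y-Z|$ if $\epsilon_{\tilde\pi}\le\eta$, and is infinite otherwise. So there is $q$ with $\epsilon_{\tilde\pi}\le\eta$ and $\E_q|Y-Z|\le v$. For this $q$ all three terms in \eqref{eq:chain} lie between $d_\eta(\pi)$ and $v$, which proves the theorem.
\end{proof}

\section{Proofs of the remaining results in Section \ref{sec:main}}\label{sec:rest}

\begin{proof}[Proof of Corollary \ref{cor:integer}]
By Lemma \ref{lem:lower} and Theorem \ref{thm:main}, every $\tilde\pi\in\Pi(\mu,\nu)$ satisfies
\[
d_0(\pi)\le W_1^{nd}(\pi,\tilde\pi)+d_0(\tilde\pi)\le W_1^{nd}(\pi,\tilde\pi)+K\epsilon_{\tilde\pi}.
\]
Theorem \ref{thm:pen} then gives $d_0(\pi)\le V_K$. Now $V_K$ is a convex combination of $V_{\lfloor K\rfloor}$ and $V_{\lfloor K\rfloor+1}$, with positive weight on the first, and both numbers are at most $d_0(\pi)$. Hence $d_0(\pi)=V_{\lfloor K\rfloor}$. This is at most $\lfloor K\rfloor\epsilon_\pi$ by Lemma \ref{lem:F}(ii).

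If $\supp\nu$ has $n$ points, we may take all cuts among them. A cut at the smallest or largest point does not change $\sum_IF_\pi(I)$, because $D$ vanishes there and $X,Y$ lie on one side of it. So $n-1$ intervals suffice.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
Write $p_k=p_{I_k}$. Set $\sigma_k=1$ if $X>b_{I_k}$ and $\sigma_k=-1$ otherwise. As $b_{I_k}$ is non-decreasing in $k$, we have $\sigma_k=1$ exactly for $k\le\kappa$. Since $\E[Z|X]=X$,
\[
\E|X-b_{I_k}|=\E[\sigma_k(Z-p_k(Y))]\le\E|Z-p_k(Z)|+\E|p_k(Z)-p_k(Y)|.
\]
Sum over $k$ and use $Z\sim Y$, Lemma \ref{lem:F}(ii) and \eqref{eq:add}. We obtain $d_0(\pi)\le\E|Y-Z|$, with equality if and only if almost surely, for all $k$,
\[
\sigma_k(Z-p_k(Z))\ge0\quad\text{and}\quad\sigma_k(p_k(Z)-p_k(Y))\ge0.
\]
The first set of conditions says that $y_{\kappa-1}\le Z\le y_{\kappa+1}$. The second says that $Z<Y$ implies $Z\ge y_\kappa$, and that $Z>Y$ implies $Z\le y_\kappa$.
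\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
The sequence $(V_m)$ is non-decreasing and concave, with supremum $d_0(\pi)$. It is therefore constant from $m$ onwards if and only if $V_{m+1}=V_m$. Take $m=1$. By Lemma \ref{lem:onecut} we have $V_2=\max\{\epsilon_\pi,\sup_yG_\pi(y)\}$, and by Theorem \ref{thm:pen} the supremum may be restricted to $\supp\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bary}]
Fix $y$ and let $\phi(x)=|x-y|+|b(x)-x|-|b(x)-y|\ge0$. Jensen's inequality gives $u_{\pi_x}(y)\ge|b(x)-y|$, so
\[
G_\pi(y)\le\int\phi\,d\mu=\epsilon_\pi+u_\mu(y)-u_{b_*\mu}(y).
\]
This proves the first claim.

For the converse, choose $y$ with $c=u_\mu(y)-u_{b_*\mu}(y)>0$. Choose a Borel set $S$ with $\theta=\mu(S)>0$ and $\int_S\phi\,d\mu<c$. Let $X,X'$ be independent with law $\mu$, and define
\[
Y=b(X)+\theta^{-1}\1_S(X)\,(X'-\E X').
\]
Then $\E[Y|X]=b(X)$ and $\E[Y|X']=X'$. Hence the law $\pi$ of $(X,Y)$ has barycentres $b$, and its marginals are in convex order. As $\pi_x=\delta_{b(x)}$ outside $S$, we get $G_\pi(y)\ge\int_{S^c}\phi\,d\mu>\epsilon_\pi$.
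\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:support}]
Fix $y$. By Lemma \ref{lem:onecut} we have to show that
\begin{equation}\label{eq:AB}
\int(A\wedge B)^+\,d\mu\le\int A\,d\mu=\int B\,d\mu.
\end{equation}
If $(A\wedge B)(x)>0$, then $\pi_x$ charges both sides of $y$. Outside a $\mu$-null set this implies $\inf\Gamma_x<y<\sup\Gamma_x$, which holds for at most one point $x_0$. If there is no such point, or if $(A\wedge B)(x_0)\le0$, then \eqref{eq:AB} is clear. Otherwise it suffices to show that $A$ or $B$ has a non-negative integral over $\{x\ne x_0\}$.

Consider the events
\[
S_\pm=\{X\ne x_0,\ \pm(X-y)>0\},\qquad S'_\pm=\{X\ne x_0,\ \pm(Y-y)>0\}.
\]
On $\{X\ne x_0\}$ we have almost surely $Y\ge\sup\Gamma_{x_0}$ or $Y\le\inf\Gamma_{x_0}$. Therefore
\[
\P(S'_+)+\P(S'_-)=\P(X\ne x_0)\ge\P(S_+)+\P(S_-).
\]
By symmetry we may assume that $\alpha=\P(S_+)\le\P(S'_+)=\alpha'$. We have $Y\ge\sup\Gamma_{x_0}>y$ on $S'_+$ and $Y\le\sup\Gamma_{x_0}$ on its complement. So $S'_+$ carries the top $\alpha'$ of the mass of $\nu$. With quantile functions $Q_\mu$ and $Q_\nu$, the convex order gives
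\begin{align*}
\E[\1_{S_+}(X-y)]&\le\int_{1-\alpha}^1(Q_\mu(t)-y)\,dt\le\int_{1-\alpha}^1(Q_\nu(t)-y)\,dt\\
&\le\int_{1-\alpha'}^1(Q_\nu(t)-y)\,dt=\E[\1_{S'_+}(Y-y)].
\end{align*}
This says that $\int_{\{x\ne x_0\}}A\,d\mu\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:marg}]
If $\nu(J_\mu)=0$ and $y\in\supp\nu$, then $\mu$ lives on one side of $y$. Hence $A\ge0$ $\mu$-a.s.\ or $B\ge0$ $\mu$-a.s. In either case \eqref{eq:AB} holds, and Theorem \ref{thm:equal}(iii) applies.

Conversely, let $\mu$ be atomless and $y\in J_\mu\cap\supp\nu$. Choose $\rho>0$ such that $\mu$ charges both $(-\infty,y-3\rho)$ and $(y+3\rho,\infty)$, and put $J=[y-\rho,y+\rho]$. As $\mu$ is atomless, there is a Borel set $S\subseteq\{|x-y|\ge3\rho\}$ with
\[
\int_S(x-y)\,\mu(dx)=0,\qquad 0<\theta=\mu(S)\le\nu(J)/2.
\]
Take $M\in\M(\mu,\nu)$. Since $M(S^c\times J)\ge\theta$, there is a measure $\alpha\le M$ on $S^c\times J$ of mass $\theta$. Let $\beta$ be the restriction of $M$ to $S\times\R$. Denoting marginals by superscripts, define
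\[
\pi=M-\alpha-\beta+\theta^{-1}\big(\beta^1\times\alpha^2+\alpha^1\times\beta^2\big)\in\Pi(\mu,\nu).
\]
The measure $\beta^2/\theta$ has mean $y$. Over $S^c$ we have thus replaced a total mass $\theta$ located in $J$ by mass with mean $y$. This shows that
\[
\epsilon_\pi\le\int_S|b(x)-x|\,\mu(dx)+\theta\rho.
\]
For $x\in S$ the law $\pi_x=\alpha^2/\theta$ is concentrated on $J$, so $u_{\pi_x}(y)\le\rho$. Consequently
\[
G_\pi(y)\ge\int_S|b(x)-x|\,\mu(dx)+2\theta\rho>\epsilon_\pi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wiesel}]
We bound $\sum_{I\in\I}F_\pi(I)$ for an arbitrary subdivision. We have $F_\pi(I)\le\E|p_I(X)-p_I(Y)|$. By \eqref{eq:add} and the convex order, the intervals contained in $[R,\infty)$ contribute at most
\[
\E|X\vee R-Y\vee R|\le2\E(Y-R)^+.
\]
Those contained in $(-\infty,-R]$ are treated in the same way. At most two intervals have $R$ or $-R$ in their interior, and each of these contributes at most $\epsilon_\pi$.

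Now let $I=[l,r]\subseteq[-R,R]$ with $F_\pi(I)>0$. If $r-l\ge\delta$, then $F_\pi(I)\le(r-l)\epsilon_\pi/\delta$. Suppose that $r-l<\delta$ and put $S=\{X>b_I\}$. Since $\E[\1_S(X-Y)]\le\epsilon_\pi/2$, the equality in Lemma \ref{lem:F}(iii) forces
\[
\E[\1_{S^c}(Y-r)^+]\le\epsilon_\pi/2.
\]
The convex order gives $\E[\1_S(X-l)]\le\E(Y-l)^+$, which rearranges to
\[
\E[\1_S(X-Y)]-\E[\1_S(l-Y)^+]\le\E[\1_{S^c}(Y-l)^+].
\]
Using Lemma \ref{lem:F}(iii) once more, and then Markov's inequality, we find
\[
F_\pi(I)\le2(r-l)\,\P(S^c,\ Y>l)\le2(r-l)\,\nu((l,r+\delta])+(r-l)\,\epsilon_\pi/\delta.
\]
For each $z$, the intervals of length less than $\delta$ with $l<z\le r+\delta$ lie in $[z-2\delta,z+\delta]$. So the first terms on the right add up to at most $6\delta$. The terms $(r-l)\epsilon_\pi/\delta$, over all intervals in $[-R,R]$, add up to at most $2R\epsilon_\pi/\delta$. Theorem \ref{thm:main} completes the proof.
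\end{proof}

\end{document}
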